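# Learning Optimal Deterministic Policies at the Minimax Rate in Horizon, Dimension, and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient methods explore by adding noise to the actions or to the parameters of a deterministic policy. When the deterministic return is $\alpha$-gradient dominated, Montenegro et al. (2024) bound the number of trajectories needed to find an $\epsilon$-optimal policy. Their bounds are $\widetilde O(\alpha^6d_\Theta^2H^{11}\epsilon^{-5})$ for parameter noise and $\widetilde O(\alpha^6d_{\mathcal A}^2H^{14}\epsilon^{-5})$ for action noise, where $H$ is the effective horizon and $d_\Theta,d_{\mathcal A}$ are the parameter and action dimensions. We determine how far these bounds can be improved. Domination is imposed on a superlevel set, since its global form admits only constant returns. Whenever $d=\min\{d_\Theta,d_{\mathcal A}\}\ge26$, every learner needs
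$$\Omega\big(\alpha^6\,d^2\,H^{13/2}\,\epsilon^{-5}\big)$$
trajectories. For small $\epsilon$, we match this bound up to a universal constant if $d_\Theta\le d_{\mathcal A}$, and up to a factor $\log H$ otherwise. Thus the best dependence on the horizon and the best dependence on the dimension can be attained together. The same construction gives the optimal dependence on the condition number for minimizing Polyak–Łojasiewicz functions from noisy values.

## 1. Introduction

In continuous control, *policy gradient* (PG) methods are often used to train a noisy controller whose noise is removed at deployment. *Action-based* (AB) methods, such as GPOMDP, perturb each action independently. *Parameter-based* (PB) methods, such as PGPE, perturb the parameters once per trajectory.

Montenegro et al. (2024) analyze this practice and prove global convergence to the best deterministic policy. Their results raise two questions. The first concerns the comparison between the two kinds of exploration. PB exploration pays for the number of parameters, while AB exploration pays for the action dimension and a higher power of the horizon. Must a learner choose between these costs? The second concerns accuracy. Their rate is $\epsilon^{-5}$, and they suggest that more advanced PG methods could reach $\widetilde O(\epsilon^{-2})$.

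We answer both questions in the setting of their Section 7.1, where gradient domination is a property of the deterministic return.

**Original Contributions.**

- We prove a lower bound for all learners, jointly in horizon, dimension, accuracy and domination constant. The dimension need not grow with $1/\epsilon$. In particular, the rate $\widetilde O(\epsilon^{-2})$ is impossible in this setting (Section 4).
- We give a gradient estimator that uses PB exploration in some directions and AB exploration in the others. It has the horizon dependence of the former and the dimension dependence of the latter (Section 5).
- We give a PG method that reduces the horizon exponents $11$ and $14$ to the optimal $13/2$ (Section 6).

| Result | Trajectories, divided by $\alpha^6\epsilon^{-5}$ |
|---|---|
| PGPE (Montenegro et al., 2024) | $\widetilde O(d_\Theta^2H^{11})$ |
| GPOMDP (Montenegro et al., 2024) | $\widetilde O(d_{\mathcal A}^2H^{14})$ |
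| Upper bound (Theorem 6.1) | $O(\min\{d_\Theta^2,\ d_{\mathcal A}^2\log H\}\,H^{13/2})$ |
| Lower bound (Theorem 4.2) | $\Omega(\min\{d_\Theta^2,\ d_{\mathcal A}^2\}\,H^{13/2})$ |

All proofs are in Appendix A.

## 2. Preliminaries

**Notation.** Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ and the symbols $O,\Omega,\asymp$ refer to positive universal constants. A function is $L$-LC if it is $L$-Lipschitz, and $L$-LS if its derivative is $L$-Lipschitz.

**Markov Decision Processes.** An MDP has state space $\mathcal S$, action space $\mathbb R^{d_{\mathcal A}}$, an initial distribution, transition density $p(s'|s,a)$, reward $r(s,a)\in[-1,1]$ and discount factor $\gamma$. We set $H=(1-\gamma)^{-1}$ and assume $H\ge2$. Trajectories have infinite length, and $U=\sum_t\gamma^tr(s_t,a_t)$ is the return.

**Deterministic Parametric Policies.** For $\theta\in\mathbb R^{d_\Theta}$, let $J(\theta)$ be the expected return of the policy $\mu_\theta:\mathcal S\to\mathbb R^{d_{\mathcal A}}$. Its *gap* is $D(\theta)=\sup J-J(\theta)$. When $\theta$ is fixed, $G(s)\in\mathbb R^{d_{\mathcal A}\times d_\Theta}$ is the Jacobian of $\mu_\theta(s)$ in $\theta$, and $G_t=G(s_t)$.

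**AB and PB Exploration.** GPOMDP (Baxter and Bartlett, 2001) plays $\mu_\theta(s_t)+\mathbf e_t$ with independent $\mathbf e_t\sim\mathcal N(0,\sigma^2I)$. Its gradient estimate is
$$\sigma^{-2}\sum_t\gamma^tr(s_t,a_t)\sum_{l\le t}G_l^\top\mathbf e_l.$$
PGPE (Sehnke et al., 2010) plays $\mu_{\theta+w}$ with $w\sim\mathcal N(0,\sigma^2I)$. Its estimate is $Uw/\sigma^2$.

**Learners.** A learner knows the policy class and all problem constants, but not the MDP. It may choose each action as any randomized function of all states, actions and rewards seen so far. It is *$\epsilon$-correct* if, on every admissible instance, its output satisfies $D(\hat\theta)\le\epsilon$ with probability at least $3/4$. Its sample complexity is the largest number of trajectories it uses. By Markov's inequality, our lower bounds also apply to guarantees in expectation.

## 3. Fundamental Assumptions

The first two assumptions are Assumptions 4.1–4.4 of Montenegro et al. (2024) with unit constants. We allow transitions that are impossible under every action.

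**Assumption 3.1 (Regular MDP).** For all $s$, the function $r(s,\cdot)$ is 1-LC and 1-LS. For all $s,s'$, either $p(s'|s,\cdot)\equiv0$, or $\log p(s'|s,\cdot)$ is 1-LC and 1-LS.

**Assumption 3.2 (Regular policy).** For all $s$, the map $\theta\mapsto\mu_\theta(s)$ is 1-LC and 1-LS.

**Assumption 3.3 (Gradient domination).** We have $D(0)\le\Delta/2$, and $D(\theta)\le\alpha\|\nabla J(\theta)\|$ whenever $D(\theta)\le\Delta$.

The last condition is their Assumption 7.1 with $\beta_{\rm D}=0$, restricted to a superlevel set of $J$. Some restriction is necessary, because a smooth function satisfying the inequality on the whole space is constant (Masiha et al., 2026, Theorem 2.1). Our upper and lower bounds concern the same class. We do not assume that the iterates remain in the superlevel set.

## 4. Lower Bounds

We first study a function $\Phi\ge0$ observed through noisy values. A *value oracle with noise level $\varsigma$* answers each query $z$ with a fresh sample from one of the following fixed channels:

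- $\mathcal N(\Phi(z),\varsigma^2)$;
- $\mathrm{Bernoulli}(q(\Phi(z)))$, where $q:[0,\infty)\to[1/4,3/4]$ is $C^1$ and $|q'|\le1/(4\varsigma)$.

**Theorem 4.1 (Noisy values).** *There are universal constants $c,L_0,T_{\min}$ such that, for all $d\ge26$ and $T\ge T_{\min}$, there is a random function $\Phi:\mathbb R^d\to[0,\infty)$ with these properties.*

1. *(Regularity) Every realization is $L_0$-LS, with $\min\Phi=0$ and $\Phi(0)=T+1/4$.*
2. *(Domination) Every realization satisfies $\Phi\le256\,T\|\nabla\Phi\|^2$ everywhere, and $\Phi\le32\,T\|\nabla\Phi\|$ wherever $\Phi\le T^2$.*
3. *(Hardness) Any algorithm making at most $c\,d^2T\varsigma^2$ queries to a value oracle with noise level $\varsigma$ outputs a point with $\Phi\le T/4$ with probability at most $1/2$.*

The function contains a hidden path of length of order $T$. Following the path for a constant distance costs about $d^2\varsigma^2$ queries. The difficulty is to make these costs add up. Later parts of the path are deeper, so they give a much stronger signal, and in fixed dimension we cannot hide each part in a new coordinate. We instead surround the path by nested flat regions, so that its deep parts are hard to locate in advance.

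To obtain an MDP, we let the action control the bias of a coin. The coin is tossed about $H$ times, and the reward depends on the majority outcome.

**Theorem 4.2 (Lower bound for deterministic policies).** *There are universal $c_0,c>0$ such that the following holds. Suppose that*
$$d=\min\{d_\Theta,d_{\mathcal A}\}\ge26,\qquad \Delta\le c_0\min\{H,\alpha^2H^{3/2}\},\qquad\epsilon\le c_0\Delta.$$
*Every learner that is $\epsilon$-correct under Assumptions 3.1–3.3 has sample complexity at least*
$$c\,\alpha^6d^2H^{13/2}\epsilon^{-5}.$$
*This holds even with $O(H^2)$ states, known rewards and a policy linear in $\theta$.*

Theorem 4.1 also applies to the Polyak–Łojasiewicz (PŁ) condition $\|\nabla f\|^2\ge2\lambda(f-\min f)$.

**Corollary 4.3 (PŁ functions).** *Let $d\ge26$ and $\kappa=L/\lambda\ge C$. Minimizing $L$-LS, globally $\lambda$-PŁ functions on $\mathbb R^d$ to accuracy $\epsilon$, with probability $3/4$, from values with $\mathcal N(0,\sigma^2)$ noise requires $\Omega(\kappa^3d^2\sigma^2\epsilon^{-2})$ queries.*

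This matches, in $\lambda$, $d$ and $\epsilon$, the upper bound of Akhavan et al. (2023) for Lipschitz gradients. For $\lambda$-strongly convex functions, their minimax rate is $d^2\lambda^{-2}\epsilon^{-2}$. The extra factor $\kappa$ in their PŁ bound is therefore necessary.

## 5. Exploring Around a Deterministic Policy

The upper bound rests on one observation. The part of the gradient's response to a perturbation that grows fastest with $H$ is *linear* in the perturbation. Symmetric noise cancels this part.

Fix $\theta$. A *perturbation* $\mathbf e=(\mathbf e_l)_{l\ge0}$ is a sequence of bounded maps $\mathcal S\to\mathbb R^{d_{\mathcal A}}$. Put $h_t=\max_{l\le t}\sup_s\|\mathbf e_l(s)\|$, and let $\mathbb E_{\mathbf e}$ denote expectation under the actions $a_l=\mu_\theta(s_l)+\mathbf e_l(s_l)$. Define $g(\mathbf e)=\sum_t\gamma^tg_t(\mathbf e)$, where
$$g_t(\mathbf e)=\mathbb E_{\mathbf e}\Big[r(s_t,a_t)\sum_{l<t}G_l^\top\nabla_a\log p(s_{l+1}|s_l,a_l)+G_t^\top\nabla_ar(s_t,a_t)\Big].$$
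Differentiating the trajectory density shows that $g(\mathbf e)$ is the gradient at $v=0$ of the expected return under the perturbation $\mathbf e+Gv$. Likewise, $g(0)=\nabla J(\theta)$. Finally, let
$$\Sigma=\mathbb E_0\sum_l\gamma^lG_l^\top G_l.$$

**Lemma 5.1 (Effect of a perturbation).** *There are a linear map $\mathcal L$ with $\|\mathcal L\mathbf e\|\le4\sum_t\gamma^t\,t\,h_t$, and a measure $\nu$ of mass at most $2$ on pairs $(l,s)$, such that for every unit vector $u$,*
$$|u^\top(g(\mathbf e)-g(0)-\mathcal L\mathbf e)|\le CH\sqrt{u^\top\Sigma u}\;\|\mathbf e\|_{L^2(\nu)}+C\sum_t\gamma^t(t+1)^3h_t^2$$
*whenever the last sum is finite.*

**Corollary 5.2 (Nearly affine gradient).** *For each $\theta$ there is a matrix $M_\theta$ with $\|M_\theta\|\le4H^2$ such that*
$$\|\nabla J(\theta+v)-\nabla J(\theta)-M_\theta v\|\le C\big(H^{3/2}\|v\|+H^4\|v\|^2\big).$$
*In particular, $J$ is $CH^2$-LS.*

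We now define two estimators with target bias $\delta$ and batch size $N$.

**PB Exploration.** Average $N$ PGPE estimates with $\sigma=\delta/(H^{3/2}\sqrt{d_\Theta})$.

**Spectral Exploration.** By Lemma 5.1, the bias is large only along eigenvectors of $\Sigma$ with large eigenvalues. There are few of these, because $\operatorname{tr}\Sigma\le Hd_{\mathcal A}$. We use PB exploration along them and AB exploration elsewhere.

First, run $\lceil H^2d_{\mathcal A}\rceil$ trajectories of $\mu_\theta$, and let $\widehat\Sigma$ be the average of $\sum_l\gamma^lG_l^\top G_l$. Let $\Pi_0$ project onto the eigenspaces of $\widehat\Sigma$ with eigenvalues at most $1$. For $1\le j\le\lceil\log_2H\rceil$, let $\Pi_j$ project onto those with eigenvalues in $(2^{j-1},2^j]$. Put $\sigma=\delta/(H\sqrt{d_{\mathcal A}})$. One *round* adds the following terms, each computed from its own trajectory:

- For $j=0$, apply $\Pi_0$ to a GPOMDP estimate with noise $\sigma$.
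- For $j\ge1$, draw $w\sim\mathcal N(0,2^{-j}\sigma^2\Pi_j)$, play $\mu_\theta(s)+G(s)w$ throughout, and take $2^jUw/\sigma^2$.

The estimator is the average of $N$ rounds.

**Theorem 5.3 (Gradient estimates).** *Let $\delta\le H^{-3}$. Under Assumptions 3.1 and 3.2, each estimator can be written as $\nabla J(\theta)+\mathbf b+\mathbf n$, where*
$$\mathbb E\|\mathbf b\|\le C\delta,\qquad\mathbb E\mathbf n=0,\qquad\mathbb E\|\mathbf n\|^2\le V/N,\qquad V=3H^5d_\dagger^2\delta^{-2}.$$
*Here $d_\dagger=d_\Theta$ for PB exploration and $d_\dagger=d_{\mathcal A}$ for spectral exploration.*

## 6. Global Convergence Analysis

The smoothness constant of $J$ is of order $H^2$, but its gradient is locally affine up to an error of order $H^{3/2}\|v\|$. Implicit gradient transport (Cutkosky and Mehta, 2020; Fatkhullin et al., 2023) cancels the affine part and saves a factor $\sqrt H$.

For a small universal $c_1$, set
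$$\delta=c_1\epsilon/\alpha,\qquad\zeta=\delta/H^2,\qquad\beta=H^{-1/2},\qquad K=\lceil2\alpha/\zeta\rceil.$$
Let $\hat g$ be either estimator of Section 5. A *stage* with batch size $N$ starts from a point $\theta_0$ and computes $m_0=\hat g(\theta_0)$ with batch size $\lceil N/\beta\rceil$. It then performs $K$ updates, with the convention $0/0=0$:
$$\theta_{k+1}=\theta_k+\zeta\frac{m_k}{\|m_k\|},\qquad\tilde\theta_{k+1}=\theta_{k+1}+\frac{1-\beta}{\beta}(\theta_{k+1}-\theta_k),$$
$$m_{k+1}=(1-\beta)m_k+\beta\,\hat g(\tilde\theta_{k+1}).$$

Assumption 3.3 gives $D(0)\le\alpha\|\nabla J(0)\|\le2\alpha H^{3/2}$, by (6) below. We may therefore replace $\Delta$ by $\min\{\Delta,4\alpha H^{3/2}\}$. If $\Delta\le\epsilon$, the algorithm returns $0$. Otherwise, it starts at $0$ and runs consecutive stages $i=I,\dots,0$, where
$$I=\lceil\log_2(\Delta/\epsilon)\rceil,\qquad N_i=\lceil4^{-i}\beta V/\delta^2\rceil.$$
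It returns the last iterate.

**Theorem 6.1 (Upper bound).** *Let $\epsilon\le\min\{\alpha H^{-3},\alpha^2H^{3/2}\}$. Under Assumptions 3.1–3.3, the algorithm is $\epsilon$-correct. With the better of the two estimators, its sample complexity is at most*
$$C\,\alpha^6\min\{d_\Theta^2,\ d_{\mathcal A}^2\log H\}\,H^{13/2}\epsilon^{-5}.$$

Together, Theorems 4.2 and 6.1 show that the worst-case cost depends on the two dimensions only through their minimum, up to a factor $\log H$. Moreover, the PB version uses only the returns. When $d_\Theta\le d_{\mathcal A}$, observing whole trajectories therefore improves the minimax rate by at most a constant.

## 7. Related Works

**Deterministic policies.** Montenegro et al. (2025) obtain the rate $\widetilde O(\epsilon^{-5})$ with a decreasing noise schedule. The comparison of AB and PB exploration through upper bounds goes back to Zhao et al. (2011) and Vemula et al. (2019). Perturbing actions by a random function of the state, fixed for the whole trajectory, is the state-dependent exploration of Rückstieß et al. (2008). Orthogonality of scores, which we use to reduce powers of $H$, is used for stochastic policies by Yuan et al. (2022).

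**Lower bounds under gradient domination.** For stochastic policies, Cesani et al. (2026) prove an $\Omega(H^2\epsilon^{-2})$ lower bound and nearly attain its dependence on $\epsilon$. Theorem 4.2 separates the deterministic problem from theirs. Masiha et al. (2026) prove an $\Omega(\epsilon^{-3})$ bound for stochastic gradient oracles, with dimension allowed to grow. They also find an extra factor $\kappa$ for PŁ functions in that model. For noisy values, the factor $d^2$ is due to Shamir (2013) in the strongly convex case.

**Hidden paths.** Hiding a path along a time coordinate goes back to Vavasis (1993) and Bubeck and Mikulincer (2020). The closest construction to ours is that of Zhou et al. (2026); see also arXiv:2612.42959. They use a recursive time partition and nested platforms to prove that gradient descent is optimal in fixed dimension with *exact* oracles. Our function shares that architecture. Their argument charges a constant number of queries per path segment, whereas we must charge $d^2\varsigma^2$. For this we add a second-moment hiding bound that is exponentially small in $d$, an information argument, and the domination inequalities. Bounding mutual information by Fisher information through a log-Sobolev inequality follows Aras et al. (2019).

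## 8. Conclusions

Under gradient domination of the deterministic return, the exponents of $\alpha$, $\epsilon$ and the dimension in the bounds of Montenegro et al. (2024) are optimal. The horizon exponent can be reduced to $13/2$ and no further.

A factor $\log H$ remains when $d_{\mathcal A}<d_\Theta$. The constant in the lower bound is very small, and we have not optimized the threshold $26$ or the range of $\epsilon$. Our results do not determine the rates when domination is assumed directly for a noise-smoothed objective.

## A. Proofs

### A.1. Proofs from Section 4

#### The construction

Write $z=(x,u)\in\mathbb R^m\times\mathbb R$, where $m=d-1\ge25$. We call $u$ *time*.

Let $\chi(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Then $0\le\chi'\le3/2$, $|\chi''|\le6$, and
$$\chi'^2\ge3\min\{\chi,1-\chi\},\qquad\chi'\ge2\min\{\chi,1-\chi\}.\tag{1}$$
A *bump* with amplitude $a$, center $o$ and radius $\rho$ is the function $x\mapsto a\chi(2-\|x-o\|/\rho)$. It is constant on its *plateau* $\|x-o\|\le\rho$ and vanishes for $\|x-o\|\ge2\rho$.

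**Scales.** Let $R_0$ be a large universal constant, and put
$$R_{k+1}=R_k^{5/4},\qquad T_k=R_k^{8/5}.$$
Thus $T_{k+1}=R_k^2$ and $R_{k+2}/T_k=R_k^{-3/80}$. Every comparison between different powers of $R_k$ below holds for all $k$ once $R_0$ is large. Let $T_{\min}=8T_0$. Choose $\bar k$ with $8T_{\bar k}\le T<8T_{\bar k+1}$, and set $\bar R=R_{\bar k+2}\le T/8$. Define
$$\varphi(u)=\int_0^u\big(1-\operatorname{dist}(v,[0,T])\big)_+\,dv,$$
so that $\varphi(u)=u$ on $[0,T]$.

**The stack.** At each time there is an ordered list of bumps. The last one is the *head* and the others are *rooms*. The amplitude of the head is determined by requiring all amplitudes to sum to $\bar R+2\varphi(u)$.

Time is divided into phases. In a phase $[u_0,u_0+\ell]$, each prescribed change is a linear interpolation with weight $\chi((u-u_0)/\ell)$.

**Blocks.** Phases are grouped into a deterministic tree of blocks. A block $B$ of level $k$ lasts $T_k$, and the head has radius $R_k$ at its start and end. The block has an independent *offset* $\xi_B$, uniform in the centered ball of radius $R_{k+2}/2$. Its *site* is $o_B=o_{\mathrm{parent}(B)}+\xi_B$.

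A level-$0$ block is a single *Travel* phase, which moves the head to $o_B$ and keeps its radius fixed. A block of level $k\ge1$ consists of five steps.

1. *Travel.* Move the head to $o_B$ and increase its radius to $R_{k+1}$.
2. *Shrink.* Insert, just before the head, a room with center $o_B$ and radius $R_{k+1}$. Choose its amplitude so that the head is left with amplitude $R_{k+1}$. Then decrease the head's radius to $R_{k-1}$.
3. Run $\lfloor(T_k-4R_{k+2})/T_{k-1}\rfloor$ blocks of level $k-1$, the *children* of $B$.
4. *Widen.* Increase the head's radius to $R_k$.
5. *Absorb.* Decrease the room's amplitude to zero, then remove the room.

The four named phases have equal lengths, which lie in $[R_{k+2},T_k/4]$.

The *root* has site $0$. At time $0$ it has one bump, with center $0$ and with amplitude and radius $\bar R$. It first shrinks the radius to $R_{\bar k}$, without creating a room, in a phase of length in $[T_{\bar k},2T_{\bar k})$. This length is chosen so that blocks of level $\bar k$ fill the rest of $[0,T]$. Centers and radii are frozen outside $[0,T]$. Only the centers are random.

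Finally, define
$$F(x,u)=(\text{sum of the bumps at time }u)(x)-\varphi(u)-P(x,u),$$
$$P(x,u)=\tfrac12(\|x\|-\bar R)_+^2+\tfrac12\operatorname{dist}(u,[0,T])^2.$$

From now on, $a,o,\rho$ refer to the head, and $\psi=\chi(2-\|x-o\|/\rho)$. Dots denote time derivatives. Let $\lambda\ge0$ be the rate at which a room loses amplitude, which is zero outside Absorb phases.

**Lemma A.1.**

- *(a) During a level-$k$ block, the head and the rooms created within the block have total amplitude in $[R_{k+2},17R_k^2]$.*
- *(b) We have $0<a\le17\rho^2$, and $a\ge\rho$ for $u\ge0$. Also, $\lambda\le a/\rho$ and $|\dot\lambda|\le1$.*
- *(c) We have $\|\dot o\|\le3$, $|\dot\rho|\le3/2$, and $\|\ddot o\|,|\ddot\rho|\le12/\rho$.*
- *(d) Each bump is supported in the plateau of every earlier bump and in $\{\|x\|\le\bar R\}$, with two exceptions. During a block's Shrink phase, the head is concentric with the last room. Until the root's Shrink phase ends, the head is centered at $0$.*

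*Proof.* (a) The total is $R_{k+2}$ plus twice the time elapsed since the parent's Shrink phase began. That time is at most $8T_{k+1}=8R_k^2$. The bound remains valid for the last level-$\bar k$ block when $u>T$, since the total grows by at most one more.

(b) In Travel and Absorb phases, and for $u>T$, use (a) and $R_k\le\rho\le R_{k+1}$. In Shrink and Widen phases, $R_{k+1}\le a\le3R_{k-1}^2$ and $R_{k-1}\le\rho\le R_{k+1}$. This includes the root, with $k=\bar k+1$. For $u<0$, we have $\bar R-1\le a\le\bar R=\rho$.

An Absorb phase starts at least $T_k/2$ after its room was created, so $a/\rho\ge T_k/R_k=R_k^{3/5}$. In that phase,
$$\lambda\le26R_k^2/R_{k+2}=26R_k^{7/16}\le R_k^{3/5},\qquad|\dot\lambda|\le102R_k^2/R_{k+2}^2\le1.$$

(c) and (d). Let $x_B$ be the head's center at the end of a level-$k$ block $B$. It equals $o_B$ plus the offsets of the last child of $B$, of that child's last child, and so on. Hence $\|x_B-o_B\|\le\frac23R_{k+1}$. During Widen and Absorb, the head's support has radius at most $2R_k$, so it lies in the room's plateau.

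During Travel and Shrink, the head is supported within $R_{k+2}/2+3R_{k+1}<R_{k+2}$ of the parent's site. The same holds for the block's room. This proves (d).

In a phase of length $\ell$, the center moves by at most $2\ell$ and the radius stays at most $\ell$. This proves (c). ∎

#### Proof of Theorem 4.1, parts 1 and 2

**Regularity.** At phase boundaries all interpolation velocities vanish. Inserting or removing a room changes neither the sum of the bumps nor $\psi$. The time derivative of the sum is thus $2\dot\varphi\psi$ from both sides, and $F$ is $C^1$.

Where $0<\psi<1$, Lemma A.1(c) bounds the first and second derivatives of $\|x-o\|/\rho$ in $(x,u)$ by $C/\rho$ and $C/\rho^2$. Since $\dot a=2\dot\varphi+\lambda$, the head has Hessian norm at most $C(a/\rho^2+|\dot a|/\rho+|\ddot a|)\le C$ almost everywhere.

A level-$k$ room has spatial Hessian norm at most $CR_k^2/R_{k+1}^2$, which is summable over $k$. At most one room changes with time, and this contributes at most $C$. The penalty $P$ is 1-LS. Hence $F$ is $L_0$-LS for a universal $L_0$.

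We have
$$F\le\bar R+\varphi(u)-\tfrac12\operatorname{dist}(u,[0,T])^2\le\bar R+T+\tfrac14=:F^*,$$
with equality at the head's center when $u=T+1/2$. Set $\Phi=F^*-F$. Since $F(0)=\bar R$, part 1 follows.

**Gradient for $u\in[0,T]$.** Put $\Gamma=a\|\nabla_x\psi\|$. By Lemma A.1(d), where $\Gamma>0$, any other nonzero spatial gradient points in the same direction as the head's. Together with (1), this gives
$$\|\nabla_xF\|\ge\Gamma\ge2(a/\rho)\min\{\psi,1-\psi\}.\tag{2}$$
For the same reason, $\|\nabla_xF\|\ge(\|x\|-\bar R)_+$. Both facts hold for all $u$.

For $u\in[0,T]$,
$$\partial_uF=-1+2\psi-\lambda(\psi_{\rm room}-\psi)+a\,\partial_u\psi,$$
where $\psi_{\rm room}$ is the unit-amplitude profile of the room being absorbed. When $\lambda>0$, we have $\psi\le\psi_{\rm room}\le1$. Also,
$$|a\,\partial_u\psi|\le\Gamma(\|\dot o\|+2|\dot\rho|)\le6\Gamma.$$
If $\psi\le1/2$, then (2) gives $\partial_uF\le-1+7\Gamma$. If $\psi\ge1/2$, it gives
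$$\partial_uF\ge1-(2+\lambda)(1-\psi)-6\Gamma\ge1-8\Gamma.$$
In both cases, $\|\nabla F\|\ge1/9$.

**A global bound.** Outside $[0,T]$, we have $\partial_uF=\dot\varphi(2\psi-1)-\partial_uP$. Thus $\operatorname{dist}(u,[0,T])\le|\partial_uF|+1$ everywhere, and so $P\le\|\nabla F\|^2+1$. Since $F\ge-T-1/2-P$,
$$\Phi\le3T+\|\nabla F\|^2.\tag{3}$$
This proves $\Phi\le256T\|\nabla F\|^2$ wherever $\|\nabla F\|\ge1/9$.

**Small gradients.** Suppose that $\|\nabla F\|<1/9$. If $u<0$, then $\|x\|\le\bar R+1/9$, so $\psi\ge3/4$. This gives $\partial_uF\ge\dot\varphi/2+|u|\ge1/2$, a contradiction.

Therefore $u=T+s$ with $s>0$, and $\partial_uF=(1-s)_+(2\psi-1)-s$. By (2), $\min\{\psi,1-\psi\}<1/18$. Either $s\ge1$ or $\psi<1/18$ would give $\partial_uF\le-8/9$. Hence $s<1$ and $\psi>17/18$, and
$$\Phi=(s-\tfrac12)^2+a(1-\psi),\qquad\partial_uF=1-2s-2(1-s)(1-\psi).$$
By (2), $|s-1/2|\le|\partial_uF|/2+\Gamma/2\le\|\nabla F\|$. By (1), $a(1-\psi)\le\rho^2\Gamma^2/(3a)\le T\Gamma^2$. This proves the first inequality of part 2.

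For $\Phi\le4T$, the second inequality follows from the first. For $4T\le\Phi\le T^2$, (3) gives $\|\nabla F\|^2\ge\Phi/4\ge\Phi^2/(4T^2)$. ∎

#### Hiding the rest of the path

Call a level-$0$ block $j$ a *checkpoint* if:

- the level-$\bar k$ block containing it ends by time $T/2$; and
- no block of level below $\bar k$ that contains it, including $j$ itself, is a last child.

The level-$\bar k$ blocks ending by $T/2$ have total length at least $T/2-3T_{\bar k}\ge T/8$. In a level-$k$ block, the children other than the last cover a fraction at least $1-(4R_{k+2}+2T_{k-1})/T_k$. The product of these fractions is at least $1/2$. The number $M$ of checkpoints therefore satisfies
$$M\ge T/(16T_0).\tag{4}$$

Let $I_j$ be the half-open time interval of $j$. Let $\mathcal G_j$ be generated by the offsets of all blocks that start strictly before $j$. Define $F_j=F$ up to the end of $I_j$. At later times, obtain $F_j$ from $F$ by deleting the head and all rooms created after $I_j$.

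Then $F_j\le F$, and $F_j$ is determined by $\mathcal G_j$ and $\xi_j$. It is $C^1$ in $\xi_j$, with
$$\|\nabla_{\xi_j}F_j(x,u)\|\le26R_0\,\mathbf 1\{u\in I_j\}.\tag{5}$$

**Lemma A.2.** *There are deterministic functions $v_j\ge0$ with $\sum_jv_j(u)\le e^{-2m}$ such that, for every checkpoint $j$ and every fixed $z=(x,u)$,*
$$\mathbb E\big[(F-F_j)(z)^2\mid\mathcal G_j\big]\le v_j(u),\qquad\Pr\big(\Phi(z)\le T/4\mid\mathcal G_j\big)\le e^{-2m}.$$

*Proof.* Set $v_j=0$ up to the end of $I_j$. For later $u$, let $A$ be the lowest ancestor of $j$ whose interval contains $u$, and let its level be $k+1$. We give the root level $\bar k+1$, and treat $u>T$ as the end of its last child. Put
$$p_k=(8R_k/R_{k+1})^m=(8R_k^{-1/4})^m.$$

We repeatedly use the following fact. If a random center has an independent summand that is uniform in a ball of radius $b$, then it lies within distance $b'$ of $x$ with probability at most $(b'/b)^m$. All probabilities below are conditional on $\mathcal G_j$.

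*Case 1: $u$ lies in a child $B$ of $A$.* This child starts after $j$, and the deleted bumps have total amplitude at most $17R_k^2$.

After the Travel phase of $B$, they are supported within $2R_{k+1}$ of $o_B$. Using the summand $\xi_B$, they cover $x$ with probability at most $p_k$.

During Travel, the only deleted bump is the head. For a deterministic $s\in[0,1]$, its center is $(1-s)x_{B'}+s\,o_B$, where $B'$ is the previous sibling of $B$. Its radius is at most $(1-s)R_k+sR_{k+1}$.

- If $sR_{k+1}\ge(1-s)R_k$, the support has radius at most $4sR_{k+1}$. The summand $s\xi_B$ gives probability at most $p_{k+1}\le p_k$.
- Otherwise, the support has radius at most $4(1-s)R_k$. Let $B''$ be the last child of $B'$, or $B'$ itself if $k=0$. Since $j$ is a checkpoint, $B''$ does not start before $j$. The summand $(1-s)\xi_{B''}$ is thus independent of $\mathcal G_j$. Its ball has radius at least $(1-s)R_{k+1}/2$, which gives probability at most $p_k$.

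*Case 2: $u$ lies in the Widen or Absorb phase of $A$.* Only the head is deleted. Its amplitude is at most $17R_{k+1}^2$ and its radius is at most $R_{k+1}$. Its center contains the offset of the last child of $A$, which starts after $j$. It therefore covers $x$ with probability at most $p_{k+1}$.

Since $R_k^4p_k$ decreases in $k$, we can take $v_j(u)=289R_k^4p_k$ in both cases. For fixed $u$ and $k$, all checkpoints concerned descend from the same $A$, so there are at most $8T_{k+1}=8R_k^2$ of them. As $m\ge25$,
$$\sum_jv_j(u)\le2312\sum_kR_k^6(8R_k^{-1/4})^m\le2312\sum_k(8R_k^{-1/100})^m\le e^{-2m}.$$

Finally, suppose that $\Phi(z)\le T/4$. Since $F\le\bar R+\varphi(u)$, this requires $u\ge3T/4$. It also requires $x$ to lie in the support of a bump, since otherwise $F(z)\le0$. At such times $A$ is the root and every bump is deleted. Case 1 bounds the probability by $p_{\bar k}\le e^{-2m}$. ∎

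#### Proof of Theorem 4.1, part 3

By conditioning on its seed, we may assume that the algorithm is deterministic. Let its queries be $z_i=(x_i,u_i)$ for $i\le n$, and let $Y$ be the vector of answers.

**Step 1: a checkpoint with few queries.** Put
$$W_j=\sum_{i\le n}\big(\mathbf 1\{u_i\in I_j\}+e^{2m}v_j(u_i)\big),\qquad\bar W=16n/M.$$
On every run, $\sum_jW_j\le2n$, so at most $M/8$ checkpoints have $W_j>\bar W$. Fix $j$ with $\Pr(W_j>\bar W)\le1/8$.

Modify the algorithm as follows. When a query would make $W_j$ exceed $\bar W$, replace it and all later queries by $(0,-1)$, which has zero weight. This reduces the success probability by at most $1/8$. Now $W_j\le\bar W$ for every answer sequence. By (4), $\bar W\le\eta m^2\varsigma^2$, where $\eta\le1$ can be made arbitrarily small by the choice of $c$.

We compare three joint laws of the offsets and $Y$. The offsets have their original distribution in all three.

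- Under $\mathbb P$, the oracle uses $F^*-F$.
- Under $\mathbb Q$, it uses $F^*-F_j$.
- Under $\mathbb Q_0$, given $\mathcal G_j$, the vector $Y$ has the same law as under $\mathbb Q$ but is independent of all remaining offsets.

**Step 2: information about one offset.** The Bakry–Émery inequality on the unit sphere $S^{m+1}$ (Bakry et al., 2014, Section 5.7) states that, for positive $C^1$ functions $\phi$ and the uniform measure,
$$\mathbb E[\phi\log\phi]-\mathbb E\phi\,\log\mathbb E\phi\le\frac1{2m}\,\mathbb E\frac{\|\nabla\phi\|^2}{\phi}.$$
The first $m$ coordinates of a uniform point of $S^{m+1}$ are uniform in the unit ball. The inequality therefore holds for the law of $\xi_j$, with an additional factor $R_2^2/4$ on the right.

Condition on $\mathcal G_j$, apply the inequality to the likelihood $\phi(\xi_j)=\phi_y(\xi_j)$ of $Y=y$ under $\mathbb Q$, and integrate over $y$. This gives
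$$\mathrm{KL}(\mathbb Q\|\mathbb Q_0)\le\frac Cm\,\mathbb E_{\mathbb Q}\|\nabla_{\xi_j}\log\phi_Y\|^2.$$
The score on the right is a sum of martingale differences, one per query. Both channels have Fisher information at most $\varsigma^{-2}$. By (5),
$$\mathrm{KL}(\mathbb Q\|\mathbb Q_0)\le C\bar W/(m\varsigma^2)\le C\eta m.$$

**Step 3: the rest of the path stays hidden.** Let
$$\mathcal E=\varsigma^{-2}\sum_i(F-F_j)(z_i)^2.$$
Let $E$ be the event that $\mathcal E>1/100$ or that the output satisfies $\Phi\le T/4$. Under $\mathbb Q_0$, the queries and the output are independent of the remaining offsets given $\mathcal G_j$. Lemma A.2 and Markov's inequality give
$$\mathbb Q_0(E)\le(100\eta m^2+1)e^{-2m}\le e^{-m}.$$
By data processing,
$$\mathbb Q(E)\log\frac1{\mathbb Q_0(E)}\le\mathrm{KL}(\mathbb Q\|\mathbb Q_0)+\log2.$$
Hence $\mathbb Q(E)\le C\eta+(\log2)/25\le1/10$ for small $\eta$.

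**Step 4: return to the true oracle.** Define $\mathbb P'$ by answering from $F$ while the running sum $\mathcal E$, including the current query, is at most $1/100$, and from $F_j$ afterwards. The densities of $\mathbb P$ and $\mathbb P'$ agree outside $E$, so $\mathbb P(E)=\mathbb P'(E)$.

For both channels, the divergence between the answers at values $y$ and $y'$ is at most $(y-y')^2/(2\varsigma^2)$. The chain rule gives $\mathrm{KL}(\mathbb P'\|\mathbb Q)\le1/200$. By Pinsker's inequality, $\mathbb P(E)\le1/10+1/20$.

The original algorithm thus succeeds with probability at most $3/20+1/8<1/2$. ∎

#### Proof of Theorem 4.2

**The instance.** Let $n$ be the largest odd integer not exceeding $H$. Then $n\ge H/3$ and $\gamma^n\ge1/4$.

The states are the pairs $(t,y)$ of integers with $0\le y\le t\le n$, and the initial state is $(0,0)$. For $t<n$, action $a$ leads to $(t+1,y+1)$ with probability $\pi(a)$, and to $(t+1,y)$ otherwise. Each state $(n,y)$ is absorbing, with reward $\mathbf 1\{y>n/2\}$. All other rewards are zero.

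The policy copies the first $d$ coordinates of $\theta$ into the action, and $\pi$ depends only on these. We omit the unused coordinates. For parameters $\ell,T$ chosen below, put
$$\iota=\frac{\ell^2}{100L_0},\qquad f(a)=\iota\,\Phi(a/\ell),\qquad\upsilon=\frac1{8\sqrt H},\qquad\pi(a)=\frac12-h(f(a)),$$
where $h(0)=0$ and $h'(y)=\min\{1,(2-y/\upsilon)_+\}$. Note that $0\le h\le2\upsilon\le1/4$.

**Regularity.** The function $f$ is nonnegative and $1/100$-LS, so $\|\nabla f\|^2\le f/50$. Since $h'(f)=0$ for $f\ge2\upsilon$, the function $\pi$ is $1/10$-LC. Its smoothness constant is at most $1/100+\upsilon^{-1}(2\upsilon/50)=1/20$. As $\pi\in[1/4,1/2]$, both $\log\pi$ and $\log(1-\pi)$ are 1-LC and 1-LS. Assumptions 3.1 and 3.2 hold.

**The return.** We have $J(\theta)=\Psi(\pi(\theta))$, where $\Psi(q)=\gamma^nH\Pr(\mathrm{Bin}(n,q)>n/2)$. Writing $n=2k+1$,
$$\Psi'(q)=\gamma^nHn\binom{2k}{k}(q(1-q))^k.$$
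Since $(2n)^{-1/2}\le4^{-k}\binom{2k}k\le n^{-1/2}$, we get
$$H^{3/2}/12\le\Psi'(q)\le H^{3/2}\qquad\text{for }q\in[\tfrac12-2\upsilon,\tfrac12].$$

Let $\omega=H^{3/2}\iota$, and evaluate $\Phi$ at $\theta/\ell$. Then $D\le\omega\Phi$ everywhere. If $D\le\Delta$, then $h(f)\le12\Delta H^{-3/2}<\upsilon$ for small $c_0$. On this set, $h(f)=f$ and
$$D\ge\frac{\omega\Phi}{12},\qquad\|\nabla J\|\ge\frac{\omega}{12\ell}\|\nabla\Phi\|.$$

**Parameters.** Choose $\ell,T$ so that $384\,\ell T=\alpha$ and $\omega T=48\epsilon$. Then
$$\omega T^2\asymp\alpha^2H^{3/2},\qquad T\asymp\alpha^2H^{3/2}/\epsilon.$$
For small $c_0$, we have $T\ge T_{\min}$, $12\Delta\le\omega T^2$, and $D(0)\le49\epsilon\le\Delta/2$.

On $\{D\le\Delta\}$ it follows that $\Phi\le T^2$. Theorem 4.1 then gives
$$D\le32\omega T\|\nabla\Phi\|\le\alpha\|\nabla J\|,$$
which is Assumption 3.3. Moreover, $D\le\epsilon$ implies $\Phi\le T/4$.

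**Reduction.** Each trajectory can be simulated with $n\le H$ queries to the Bernoulli oracle $q(y)=1/2-h(\iota y)$. Its noise level is $\varsigma=1/(4\iota)\asymp TH^{3/2}/\epsilon$. By Theorem 4.1, an $\epsilon$-correct learner needs at least
$$c\,d^2T\varsigma^2/H\asymp d^2T^3H^2\epsilon^{-2}\asymp\alpha^6d^2H^{13/2}\epsilon^{-5}$$
trajectories. ∎

#### Proof of Corollary 4.3

Take $T=\kappa/(512L_0)$ and $f(x)=(4\epsilon/T)\Phi(x/\ell)$, where $\ell^2=4\epsilon L_0/(LT)$. By Theorem 4.1, $f$ is $L$-LS and $\lambda$-PŁ. The condition $f\le\epsilon$ is equivalent to $\Phi\le T/4$, and the oracle has noise level $\varsigma=\sigma T/(4\epsilon)$. Apply part 3. ∎

### A.2. Proofs from Section 5

The action scores $\nabla_a\log p(s_{l+1}|s_l,a_l)$ are martingale differences of norm at most one. Therefore
$$\|g_t(\mathbf e)\|\le\sqrt t+1,\qquad\|\nabla J\|\le2H^{3/2}.\tag{6}$$
We also use $\sum_t\gamma^t(t+1)^k\le CH^{k+1}$ for $0\le k\le4$, with $C=1$ when $k\in\{1/2,1\}$.

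#### Proof of Lemma 5.1

All expectations are under the unperturbed policy. Write $r_t$, $\dot r_t$ and $z_l$ for the reward, its action gradient and the action score at the unperturbed actions. Primes denote the same quantities at the perturbed actions and the same states. Abbreviate $\mathbf e_l(s_l)$ to $\mathbf e_l$.

Let $\Lambda_l$ be the likelihood ratio of the perturbed to the unperturbed transition at step $l$, and put $y_l=\Lambda_lz_l'-z_l$. Both $z_l$ and $y_l$ have mean zero given $s_0,\dots,s_l$. Changing measure,
$$g_t(\mathbf e)=\mathbb E\Big[\sum_{l<t}r_t'\Big(\prod_{i<t,\,i\ne l}\Lambda_i\Big)G_l^\top(z_l+y_l)+\Big(\prod_{i<t}\Lambda_i\Big)G_t^\top\dot r_t'\Big].\tag{7}$$

**The linear part.** Let $Z_t=\sum_{i<t}z_i^\top\mathbf e_i$, and define $\mathcal L=\sum_t\gamma^t\mathcal L_t$ by
$$\mathcal L_t\mathbf e=\mathbb E\Big[\sum_{l<t}\big(\dot r_t^\top\mathbf e_t+r_t(Z_t-z_l^\top\mathbf e_l)\big)G_l^\top z_l+Z_tG_t^\top\dot r_t\Big].$$
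The $L^2$ norms of $Z_t$ and $\sum_{l<t}G_l^\top z_l$ are at most $\sqrt t\,h_t$ and $\sqrt t$. By Cauchy–Schwarz, $\|\mathcal L_t\mathbf e\|\le(2t+2\sqrt t)h_t\le4th_t$.

**The remainder.** Let $Q_t=g_t(\mathbf e)-g_t(0)-\mathcal L_t\mathbf e$. If $(t+1)h_t>1$, then (6) gives $\|Q_t\|\le6(t+1)^3h_t^2$.

Otherwise, Assumption 3.1 gives, for $l<t$,
$$\log\Lambda_l=z_l^\top\mathbf e_l+O(h_t^2),\qquad r_t'=r_t+\dot r_t^\top\mathbf e_t+O(h_t^2),$$
$$\|y_l\|\le3\|\mathbf e_l\|,\qquad\|\dot r_t'-\dot r_t\|\le\|\mathbf e_t\|.$$
Each product in (7) equals one, plus the corresponding sum of the $z_i^\top\mathbf e_i$, plus $O((t+1)^2h_t^2)$. Multiplying out,
$$Q_t=\mathbb E\Big[r_t\sum_{l<t}G_l^\top y_l+G_t^\top(\dot r_t'-\dot r_t)\Big]+O\big((t+1)^3h_t^2\big).$$

For $l<t$, let
$$X_{t,l}=\mathbb E[r_t\mid s_0,\dots,s_{l+1}]-\mathbb E[r_t\mid s_0,\dots,s_l],$$
and let $X_{t,t}=1$. Then $\sum_{l\le t}\mathbb EX_{t,l}^2\le2$. Since $y_l$ is a martingale difference, $\mathbb E[r_tG_l^\top y_l]=\mathbb E[X_{t,l}G_l^\top y_l]$. In both cases, therefore,
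$$|u^\top Q_t|\le3\sum_{l\le t}\mathbb E\big[|X_{t,l}|\,\|G_lu\|\,\|\mathbf e_l\|\big]+C(t+1)^3h_t^2.$$

Define $\nu$ by
$$\int\phi\,d\nu=H^{-1}\sum_t\gamma^t\sum_{l\le t}\mathbb E\big[X_{t,l}^2\,\phi(l,s_l)\big].$$
This measure has mass at most $2$ and does not depend on $\mathbf e$. Also,
$$\sum_t\gamma^t\sum_{l\le t}\mathbb E\|G_lu\|^2=H\,u^\top\Sigma u.$$
Summing the bounds on $|u^\top Q_t|$ with weights $\gamma^t$ and applying Cauchy–Schwarz proves the lemma. ∎

#### Proof of Corollary 5.2

Take $\mathbf e_l=\mu_{\theta+v}-\mu_\theta$, so that $h_t\le\|v\|$. The gradient $\nabla J(\theta+v)$ is given by the formula for $g(\mathbf e)$, with $G$ replaced by the Jacobian at $\theta+v$. The two Jacobians differ by at most $\|v\|$. As in (6), $\|\nabla J(\theta+v)-g(\mathbf e)\|\le2H^{3/2}\|v\|$.

Define $M_\theta v=\mathcal L(Gv)$. Then $\|M_\theta\|\le4H^2$. Since $\|\mathbf e_l(s)-G(s)v\|\le\|v\|^2/2$, we have $\|\mathcal L\mathbf e-M_\theta v\|\le2H^2\|v\|^2$. The expansion now follows from Lemma 5.1 and $\|\Sigma\|\le H$.

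For smoothness, apply the expansion along increasingly fine subdivisions of a segment. ∎

#### Proof of Theorem 5.3

**PB exploration.** By Gaussian integration by parts, the mean is $\mathbb E\nabla J(\theta+w)$. As $\mathbb Ew=0$, Corollary 5.2 bounds the bias by $C(\delta+H\delta^2)\le C\delta$. One estimate has second moment at most $H^2d_\Theta/\sigma^2=H^5d_\Theta^2\delta^{-2}$.

**Spectral exploration.** Each matrix $\sum_l\gamma^lG_l^\top G_l$ has norm at most $H$ and trace at most $Hd_{\mathcal A}$. Its squared Frobenius norm is thus at most $H^2d_{\mathcal A}$. Hence $\eta=\|\widehat\Sigma-\Sigma\|$ satisfies $\mathbb E\eta\le1$.

Condition on $\widehat\Sigma$. The projectors sum to the identity, and their ranks $k_j$ satisfy
$$\sum_{j\ge1}2^jk_j\le2\operatorname{tr}\widehat\Sigma\le2Hd_{\mathcal A}.\tag{8}$$
For a unit vector $u$ in the range of $\Pi_j$, we have $u^\top\Sigma u\le2^j(1+\eta)$.

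*Bias.* Let $\mathbf e^j$ be the random perturbation used in term $j$. That term has mean $\Pi_j\mathbb Eg(\mathbf e^j)$. For $j\ge1$, this is Gaussian integration by parts. For $j=0$, it is the unbiasedness of GPOMDP for the Gaussian policy with mean $\mu_\theta+Gv$, at $v=0$. By symmetry, $\mathbb E\mathcal L\mathbf e^j=0$.

We have $\mathbb E\|\mathbf e^j\|^2_{L^2(\nu)}=2^{-j}\sigma^2q_j$, where $q_0\le2d_{\mathcal A}$ and $q_j=\int\|G(s)\Pi_j\|_F^2\,d\nu$ for $j\ge1$. Since $\|G(s)\|_F^2\le d_{\mathcal A}$, it follows that $\sum_jq_j\le4d_{\mathcal A}$.

Write $h_{t,j}$ for the quantity $h_t$ associated with $\mathbf e^j$. By (8),
$$\sum_j\mathbb Eh_{t,j}^2\le\sigma^2\Big((t+1)d_{\mathcal A}+\sum_{j\ge1}2^{-j}k_j\Big)\le\sigma^2d_{\mathcal A}(t+1+H).$$

Let $\mathbf b$ be the bias conditional on $\widehat\Sigma$. Applying Lemma 5.1 in the direction of $\Pi_j\mathbf b$ gives
$$\|\Pi_j\mathbf b\|\le CH\sigma\sqrt{(1+\eta)q_j}+C\sum_t\gamma^t(t+1)^3\,\mathbb Eh_{t,j}^2.$$
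The ranges of the projectors are orthogonal, so
$$\|\mathbf b\|\le CH\sigma\sqrt{(1+\eta)d_{\mathcal A}}+CH^5\sigma^2d_{\mathcal A}=C\delta\sqrt{1+\eta}+CH^3\delta^2.$$
Hence $\mathbb E\|\mathbf b\|\le C\delta$.

*Variance.* The sum $\sum_{l\le t}G_l^\top\mathbf e_l$ in GPOMDP is a martingale, with $L^2$ norm at most $\sigma\sqrt{(t+1)d_{\mathcal A}}$. By Minkowski's inequality, term $0$ has second moment at most $H^3d_{\mathcal A}/\sigma^2$. Term $j\ge1$ has second moment at most $H^22^jk_j/\sigma^2$.

The terms are orthogonal. By (8), one round has second moment at most $3H^3d_{\mathcal A}/\sigma^2=V$. The rounds are independent given $\widehat\Sigma$, which completes the proof. ∎

### A.3. Proofs from Section 6

#### Proof of Theorem 6.1

**Tracking the gradient.** Consider a stage with batch size $N$, and let $\eta_k=m_k-\nabla J(\theta_k)$. Then
$$\eta_{k+1}=(1-\beta)\eta_k+\beta(\mathbf b_{k+1}+\mathbf n_{k+1})+Z_k,$$
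where
$$Z_k=(1-\beta)\nabla J(\theta_k)+\beta\nabla J(\tilde\theta_{k+1})-\nabla J(\theta_{k+1}).$$
Apply Corollary 5.2 at $\theta_{k+1}$. The linear terms cancel, because $(1-\beta)\theta_k+\beta\tilde\theta_{k+1}=\theta_{k+1}$. The two displacements have lengths at most $\zeta$ and $\zeta/\beta$, so
$$\|Z_k\|\le C\big(H^{3/2}\zeta+H^4\zeta^2/\beta\big)=C\beta(\delta+H\delta^2)\le C\beta\delta.$$

Now unroll the recursion. The terms $\mathbf n_k$ are martingale differences. The initial estimate contributes variance at most $\beta V/N$, and so do all later estimates together. Therefore
$$\mathbb E\|\eta_k\|\le C\delta+\sqrt{2\beta V/N}.$$
This bound does not use gradient domination.

**Progress in one stage.** We have $\langle\nabla J(\theta_k),m_k/\|m_k\|\rangle\ge\|\nabla J(\theta_k)\|-2\|\eta_k\|$. Since $J$ is $CH^2$-LS and $H^2\zeta=\delta$,
$$D(\theta_{k+1})\le D(\theta_k)-\zeta\|\nabla J(\theta_k)\|+2\zeta\|\eta_k\|+C\zeta\delta.$$

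Let $S_i$ be the sum of the last two terms over stage $i$. Within the stage, the gap never exceeds its initial value by more than $S_i$. Our assumption on $\epsilon$ gives $\zeta\le\alpha$. If the gap stays at most $\Delta$, Assumption 3.3 and $(1-\zeta/\alpha)^K\le1/4$ imply
$$D(\theta_K)\le D(\theta_0)/4+S_i.$$
Since $K\zeta\le3\alpha$, the choice of $N_i$ gives $\mathbb ES_i\le C\alpha\delta2^i=Cc_1\epsilon2^i$.

**Combining the stages.** It follows that
$$\mathbb E\sum_iS_i\le Cc_1\Delta,\qquad\mathbb E\sum_i4^{-i}S_i\le Cc_1\epsilon.$$
For small $c_1$, Markov's inequality shows that, with probability at least $3/4$, these sums are at most $\Delta/2$ and $\epsilon/2$, respectively. On this event every iterate $\theta_k$ has gap at most $\Delta$. The final gap is then at most $4^{-I-1}\Delta/2+\epsilon/2\le\epsilon$.

**Sample count.** The condition $\epsilon\le\alpha^2H^{3/2}$ gives $1/\beta\le K$. The sum of all batch sizes is therefore
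$$O\big(K(\beta V/\delta^2+I+1)\big).$$
Spectral exploration multiplies this by $O(\log H)$ and adds $O(K(I+1)H^2d_{\mathcal A})$ trajectories for the matrices $\widehat\Sigma$.

Since $\Delta\le4\alpha H^{3/2}$ and $\delta\le H^{-3}$, we have $I+1=O(1/\delta)$. The terms involving $I$ are thus dominated by
$$K\beta V/\delta^2\asymp\alpha\,d_\dagger^2H^{13/2}\delta^{-5}\asymp\alpha^6d_\dagger^2H^{13/2}\epsilon^{-5}.$$
Choosing the better estimator proves the theorem. ∎
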